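# Continuous No Regret Algorithms, and the Complexity of Following Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale showed that minimizing regret against a finite set $\Phi$ of continuous deviations is computationally equivalent to approximating fixed points of their convex combinations. Fixed points cannot in general be selected continuously, so their algorithm may answer an arbitrarily small change in the payoffs with a large change in play. We ask whether this can be avoided, and at what cost.

We show that every finite $\Phi$ admits a deterministic algorithm with $O(\sqrt T)$ regret whose decisions are continuous functions of the payoffs. For efficient algorithms the answer is different. Efficient fixed point computation is equivalent to the existence of an efficient continuous algorithm with regret $O(T^{2/3})$. The exponent $2/3$ cannot be improved unless $\mathrm{PSPACE}=\Sigma_2^p$, even for two deviations of the unit square whose fixed points can be found by bisection.

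## 1 Introduction

An agent repeatedly chooses a point in a convex set, and then learns a concave payoff function. She is compared with a set $\Phi$ of $N$ deviations, each of which is a rule for altering her choices. Her $\Phi$-regret is the most she could have gained by applying one of them throughout. When all players of a game keep their regret small, the empirical distribution of play approaches an equilibrium.

The familiar learning algorithms, such as gradient descent and exponential weights, are *continuous*: nearby payoff histories lead to nearby decisions. This makes play reproducible, since an observer who measures the payoffs accurately enough can recover the decisions to any desired accuracy. In the standard bit model of computation on real numbers [12], only continuous decision rules are computable at all.

The general algorithm for $\Phi$-regret, due to Stoltz and Lugosi [17] and Hazan and Kale [10] (see also [9]), lacks this property. It maintains weights on $\Phi$ and plays an approximate fixed point of the weighted average of the deviations. Even for two maps of an interval, no such point can be chosen as a continuous function of the weights. Moreover, Hazan and Kale proved that *every* deterministic no regret algorithm computes fixed points. This suggests that discontinuity might be unavoidable.

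We show that it can be avoided. For every finite $\Phi$ we construct a continuous algorithm with regret $O(\sqrt{TN\log N})$, which has the optimal dependence on the number of rounds $T$. The algorithm uses paths of approximate fixed points, arranged in a tree.

This leads back to the computational question: does the ability to find individual fixed points suffice? Our main theorem says that it suffices exactly down to regret $T^{2/3}$. Any approximation scheme for fixed points gives an efficient continuous algorithm with that regret. A continuous algorithm that does better must trace long paths of approximate fixed points, and such paths certify the answers to PSPACE-complete problems. The theorem of [10] implies that any efficient algorithm with regret $T^{1-c}$ can be improved to one with regret $\sqrt T$. For continuous algorithms the improvement stops at $T^{2/3}$.

Continuous algorithms were known for special deviations. For internal regret one can play the stationary distribution of a positive stochastic matrix [3]. Soleymani, Farina and Jaillet [16] show that gradient descent has $O(\sqrt T)$ regret against regular deviations whose displacement is a gradient. We know of no earlier deterministic continuous algorithm with sublinear regret for general $\Phi$. A learner who outputs distributions can avoid fixed points altogether, as Zhang et al. [19] showed, and Anagnostides et al. [2] prove hardness for a related relaxation. We stay in the model of [10], where the learner outputs a point.

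Several ingredients come from other areas. The discontinuities that an algorithm must have were studied by Smale [15]. Our lower bound is a quantitative form of what Lamport [14] calls Buridan's principle: a continuous device that chooses between two options is undecided on some input. We use the shifted grids of Kolmogorov [13], essential sets of fixed points in the manner of Kinoshita [11] and Browder [4], and the idea, familiar from the work of Vovk [18], that following trends turns large variation into profit. The exponent $2/3$ also arises when the number of switches is limited [5], although our algorithms may move in every round. Goldberg, Papadimitriou and Savani [8] proved that the homotopy method is PSPACE-complete, and our planar encoding of formulas follows the approach of [7, 1].

## 2 Preliminaries

### 2.1 Deviations and Equilibria

Let $K\subseteq\mathbb R^n$ be convex and compact, with diameter at most 1 in a norm $\|\cdot\|$, which is either the Euclidean or the maximum norm. Fix a point $\mathbf x_0\in K$. The deviations $\Phi=\{\phi_1,\dots,\phi_N\}$, $N\ge2$, are continuous maps $K\to K$. For weights $\alpha$ in the simplex $\Delta_N$, put

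$$\phi_\alpha=\sum_i\alpha_i\phi_i,\qquad e_\alpha(\mathbf x)=\|\phi_\alpha(\mathbf x)-\mathbf x\|.$$

Note that $e_\alpha\le1$ and $|e_\alpha-e_\beta|\le\|\alpha-\beta\|_1$. We write $\log$ for the binary logarithm.

A *payoff function* is a concave 1-Lipschitz map $K\to[-1,1]$. In a game, each player has her own $K$ and $\Phi$, and a continuous utility which is a payoff function of her own move. A joint distribution of moves is an *$\varepsilon$-approximate $\Phi$-equilibrium* if no player gains more than $\varepsilon$ in expectation from any of her deviations.

### 2.2 Continuous no regret algorithms

An algorithm for horizon¹ $T$ chooses $\mathbf x^{(t)}\in K$ as a function of the earlier payoff functions $f^{(1)},\dots,f^{(t-1)}$.

**Definition 1** (Regret and continuity). *The gain of deviation $i$ in round $t$ is $g^{(t)}_i=f^{(t)}(\phi_i(\mathbf x^{(t)}))-f^{(t)}(\mathbf x^{(t)})\in[-1,1]$, and*

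$$\mathrm{Regret}_\Phi(T)=\max_i\sum_{t=1}^Tg_i^{(t)}.$$

*The algorithm is continuous if each $\mathbf x^{(t)}$ is a continuous function of $f^{(1)},\dots,f^{(t-1)}$ in the uniform norm.*

By concavity, every $\alpha\in\Delta_N$ satisfies

$$\alpha\cdot g^{(t)}\le f^{(t)}(\phi_\alpha(\mathbf x^{(t)}))-f^{(t)}(\mathbf x^{(t)})\le e_\alpha(\mathbf x^{(t)}).\tag{1}$$

The algorithm of [10] produces weights by Exponentiated Gradient (EG), which has external regret $O(\sqrt{T\log N})$, and makes the right side of (1) small.

Statements about efficiency concern families of instances. An instance has a description of length $L\ge n,N$, which includes a rational $\mathbf x_0$. Its deviations are $2^L$-Lipschitz, and a rational point of $K$ within $2^{-p}$ of $\phi_i(\mathbf x)$ can be found in time polynomial in $L$, $p$ and the length of $\mathbf x$.

**Definition 2** (Efficient continuous algorithm). *A continuous algorithm is efficient if $\mathbf x^{(t)}$ can be computed to within $2^{-p}$ in time $\mathrm{poly}(L,T,p)$, given any oracle that returns values of the payoffs to a requested number of bits. It has no $\Phi$-regret if its regret is at most $\mathrm{poly}(L)\,T^{1-c}$ for some $c>0$.*

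This is the model of [12]. Since the machine reads only polynomially many bits, it has a polynomial modulus of continuity: changing the payoffs by $2^{-\mathrm{poly}(L,T,p)}$ changes $\mathbf x^{(t)}$ by at most $2^{-p}$.

### 2.3 Fixed Points

**Definition 3** (FPTAS for fixed points [10]). *An FPTAS for fixed points of $\Phi$ is a deterministic algorithm which, given rational $\alpha\in\Delta_N$ and $\varepsilon>0$, finds $\mathbf x\in K$ with $e_\alpha(\mathbf x)\le\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.*

**Example: A fold.** Let $A:[0,1]\to[0,1]$ be the piecewise linear function through $(0,0),(\frac13,\frac23),(\frac23,\frac13),(1,1)$. Take the deviations $x\mapsto x+(c-A(x))/3$ for $c=0,1$. With weight $a$ on the second, the error at $x$ is $|a-A(x)|/3$. Suppose a continuous choice $X(a)$ always had error below $1/18$. Then $X(0)<\frac13$ and $X(1)>\frac23$, so $X(a)=\frac13$ and $X(a')=\frac23$ for some $a<a'$. But the error bound forces $a>\frac12>a'$.

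We will use fixed points which survive changes in the weights. They are identified by the fixed point index.

**Theorem 1** (see [6]). *Let $\phi:K\to K$ be continuous, and let $V$ be a relatively open subset of $K$ in which the fixed points of $\phi$ form a compact set. There is an integer $\mathrm{ind}(\phi,V)$ with the following properties.*

1. *$\mathrm{ind}(\phi,K)=1$.*
2. *If finitely many disjoint open sets $V_i\subseteq V$ contain all the fixed points in $V$, then $\mathrm{ind}(\phi,V)=\sum_i\mathrm{ind}(\phi,V_i)$.*
3. *The index is constant along any homotopy whose fixed points in $V$ stay in a compact subset of $V$.*

Let $U(\beta,h)=\{\mathbf x\in K:e_\beta(\mathbf x)<h\}$. Since $K$ is convex, the components of this set are relatively open and path connected. Call a component $C$ *essential* if $\mathrm{ind}(\phi_\beta,C)\ne0$.

**Lemma 2.** *If $C$ is an essential component of $U(\beta,h)$ and $\|\alpha-\beta\|_1\le h/4$, then $C$ contains the closure of an essential component of $U(\alpha,h/4)$.*

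*Proof.* The set $C\cap\{e_\beta\le h/2\}$ is compact, because $C$ is closed in $U(\beta,h)$. It contains all fixed points in $C$ of the maps between $\phi_\beta$ and $\phi_\alpha$. Hence $\mathrm{ind}(\phi_\alpha,C)\neq0$. It also contains every component of $U(\alpha,h/4)$ that meets $C$. Finitely many of these cover the fixed points of $\phi_\alpha$ in $C$, and by additivity one of them is essential. $\square$

## 3 Continuous algorithms with $\sqrt T$ regret

In this section we ignore running time, and show that continuity does not affect the rate at which regret grows.²

**Theorem 3.** *For every set $\Phi$ of $N$ continuous deviations, there is a continuous algorithm with $\mathrm{Regret}_\Phi(T)=O(\sqrt{TN\log N})$.*

The algorithm rounds its weights to a finite set, and interpolates wherever the rounding is ambiguous. The first lemma ensures that a fixed vector of weights is ambiguous in few rounds.

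**Lemma 4.** *For $t=1,\dots,T$ there are maps $Q_t:\Delta_N\to\Delta_N$, each with finitely many values, all rational, and maps $\lambda_t:\Delta_N\to[0,1]$, such that:*

1. *$\|Q_t(\alpha)-\alpha\|_1\le2/T^2$.*
2. *$\lambda_t$ is $2NT^3$-Lipschitz, and $\lambda_t(\alpha)\le2NT^3\|\alpha-\beta\|_1$ whenever $Q_t(\alpha)\ne Q_t(\beta)$.*
3. *For each $\alpha$, we have $\lambda_t(\alpha)=1$ for all but at most $N$ values of $t$.*

*Proof.* Let $\rho=1/(NT^2)$ and $Z_t=\rho(\mathbb Z+t/T)$. Obtain $Q_t(\alpha)$ by rounding each coordinate up to $Z_t$ and normalizing. Each of these two steps moves the vector by at most $N\rho$. Put

$$\lambda_t(\alpha)=\min\Big\{1,\ \frac{2T}{\rho}\min_i\mathrm{dist}(\alpha_i,Z_t)\Big\}.$$

If $Q_t(\alpha)\ne Q_t(\beta)$, then a point of $Z_t$ lies between $\alpha_i$ and $\beta_i$ for some $i$, which gives the second claim. Distinct grids are at distance at least $\rho/T$. So each coordinate is at distance less than $\rho/(2T)$ from at most one grid, which gives the third. $\square$

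An arbitrary interpolation costs a constant in each ambiguous round. We reduce this cost by interpolating along paths of approximate fixed points. The next lemma chooses such paths for a sequence of weights, without knowing the later terms of the sequence.

**Lemma 5.** *Let $w_0,\dots,w_J>0$ sum to 1. To every sequence $(q_J,q_{J-1},\dots,q_j)$ in $\Delta_N$, $0\le j\le J$, one can assign a path $\gamma[q_J,\dots,q_j]$ in $K$ which ends at a fixed point of $\phi_{q_j}$. If $j=J$, it starts at $\mathbf x_0$. If $j<J$, it starts at the end of $\gamma[q_J,\dots,q_{j+1}]$, and along it*

$$e_{q_j}\le20\,\|q_j-q_{j+1}\|_1/w_j.$$

*Proof.* Let $h_k=2\cdot4^{-k}$, so that $U(\beta,h_0)=K$ for all $\beta$. With each sequence we keep weights $\beta_k$ and essential components $C_k$ of $U(\beta_k,h_k)$, for $k\ge0$, such that

$$\overline{C_{k+1}}\subseteq C_k,\qquad\|\beta_k-q_j\|_1\le(w_j+\dots+w_{J-1})\,h_k/4.\tag{2}$$

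Then $e_{q_j}\le5h_k/4$ on $C_k$. The intersection of the $C_k$ is nonempty by compactness, and consists of fixed points of $\phi_{q_j}$. The path will end at one of them.

For $j=J$, take all $\beta_k=q_J$ and $C_0=K$, apply Lemma 2 repeatedly, and use a straight path.

For $j<J$, start from the data of the shorter sequence, and let $\delta=\|q_j-q_{j+1}\|_1$. If $\delta=0$, keep the data and use a constant path. Otherwise let $\kappa$ be the largest $k$ with $\delta\le w_jh_k/4$. If there is none, let $\kappa=0$ and reset $\beta_0=q_j$. Keep the remaining data for $k\le\kappa$. They satisfy (2) by the triangle inequality. For $k>\kappa$, set $\beta_k=q_j$ and choose $C_k$ successively by Lemma 2.

The old and new endpoints both lie in $C_\kappa$, and we join them inside it. Since $\delta>w_jh_{\kappa+1}/4$, along this path $e_{q_j}\le5h_{\kappa+1}\le20\delta/w_j$. $\square$

We will apply Lemma 5 to the weights held at $J+1$ earlier times, from the oldest to the most recent. With EG weights, each of these time scales would contribute equally to the error bound, and a logarithm would be lost. We therefore use weights which earn a profit whenever they move.

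Consider $M$ epochs with gain vectors $G_m\in[-1,1]^N$, where $2^J$ divides $M$. For $0\le j\le J$, divide the epochs into consecutive *level $j$ blocks* of length $2^j$. Let $s_j(m)$ be the number of epochs before the level $j$ block containing $m$. Put

$$\eta=2^{-J},\qquad\theta_m=\eta(G_1+\dots+G_m),\qquad\Lambda(\theta)=\ln\sum_ie^{\theta_i},\qquad\sigma=\nabla\Lambda.$$

The weights in epoch $m$ are

$$\alpha_m=\sum_{j=0}^Jw_j\,\sigma\big(2\theta_{m-1}-\theta_{s_j(m)}\big).\tag{3}$$

Let $\alpha_I$ denote the weights in the first epoch of block $I$. If $I$ has level $j<J$ and lies in the level $j+1$ block $I'$, let $\delta_I=\|\alpha_I-\alpha_{I'}\|_1$.

**Lemma 6.** *With $c_0=e^{-8}/8$,*

$$\max_i\sum_mG_{m,i}-\sum_m\alpha_m\cdot G_m\le\frac{\ln N}\eta+\eta M-\frac{c_0}\eta\sum_{j<J}w_j\sum_{I\text{ of level }j}\delta_I^2.$$

*Proof.* For a block $I=\{s+1,\dots,s'\}$, let

$$E_I=\Lambda(2\theta_{s'}-\theta_s)-2\Lambda(\theta_{s'})+\Lambda(\theta_s)\ge0.$$

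Hoeffding's lemma gives $\Lambda(u+2\eta G_m)\le\Lambda(u)+2\eta\,\sigma(u)\cdot G_m+2\eta^2$. Take $u=2\theta_{m-1}-\theta_s$ and sum over $m\in I$:

$$2\big(\Lambda(\theta_{s'})-\Lambda(\theta_s)\big)+E_I\le2\eta\sum_{m\in I}\sigma(2\theta_{m-1}-\theta_s)\cdot G_m+2\eta^2|I|.$$

Sum over the blocks of each level, average the levels with the weights $w_j$, and divide by $2\eta$. Since $\Lambda(\theta_M)-\Lambda(0)\ge\eta\max_i\sum_mG_{m,i}-\ln N$, we obtain the claimed bound with $E_I/2$ in place of $c_0\delta_I^2$.

Now let $I$ and $\tilde I$, of level $j$, be the first and second halves of a block. Then $\delta_I=0$, so it suffices to show that $\delta_{\tilde I}^2\le4e^8E_I$. Let $\zeta=\theta_{s'}-\theta_s$, and let $V$ be the variance of the coordinates of $\zeta$ under $\sigma(\theta_s)$. If $\|u-\theta_s\|_\infty\le2$, the coordinates of $\sigma(u)$ are within a factor $e^4$ of those of $\sigma(\theta_s)$. So the variance of $\zeta$ under $\sigma(u)$ is within a factor $e^4$ of $V$.

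This variance is the second derivative of $\Lambda$ in direction $\zeta$, whence $E_I\ge e^{-4}V$. Its square root bounds the $\mathcal L_1$ norm of the derivative of $\sigma$ in direction $\zeta$. From epoch $s+1$ to epoch $s'+1$, each argument in (3) moves by $\zeta$ or $2\zeta$, and stays within distance 2 of $\theta_s$. Thus $\delta_{\tilde I}\le2e^2\sqrt V$, as required. $\square$

*Proof of Theorem 3.* We may assume $T\ge N\log N$, since otherwise the bound is trivial. By appending zero payoffs, assume that $T=NM$ with $M$ a power of two. An epoch consists of $N$ rounds, and $G_m$ is the average of $g^{(t)}$ over epoch $m$. Let $2^J$ be the largest power of two not exceeding $\sqrt{M/\log N}$. Take $w_j$ proportional to $(j+1)^{-2}$, so that $1/w_j\le2(j+1)^2$.

In round $t$, let $I_j$ be the current block of level $j$. Put $q_j=Q_t(\alpha_{I_j})$ and $\ell_j=\lambda_t(\alpha_{I_j})$. Concatenate the paths of Lemma 5 into a curve $\Gamma:[0,J+1]\to K$, in which $\gamma[q_J,\dots,q_j]$ occupies $[J-j,J-j+1]$. The algorithm plays

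$$\mathbf x^{(t)}=\Gamma(d),\qquad d=\sum_{j=0}^J\ell_J\ell_{J-1}\cdots\ell_j.$$

We first check continuity at a given tuple $(\alpha_{I_j})_j$. The number $d$ is continuous, and $q_j$ is locally constant where $\ell_j>0$. This settles the case in which all $\ell_j$ are positive. Otherwise, let $j$ be the highest level with $\ell_j=0$, so that $d\le J-j$. Near the given tuple, $\Gamma$ is one of finitely many continuous curves, all of which agree on $[0,J-j]$. So $\Gamma(d)$ is continuous there too. The weights are continuous in the earlier payoffs and decisions, and by induction on $t$ the algorithm is continuous.

We next bound the error $e^{(t)}=e_{\alpha_{I_0}}(\mathbf x^{(t)})$. Call the round *$j$-ambiguous* if $\ell_j<1$. By Lemma 4, each level $j$ block has at most $N$ such rounds, so there are at most $T/2^j$ in all.

The $J$-ambiguous rounds contribute at most $\eta T$. If no level is ambiguous, $\mathbf x^{(t)}$ is a fixed point of $\phi_{q_0}$, and $e^{(t)}\le2/T^2$. If the highest ambiguous level is $j<J$, then $d\ge J-j$, so $\mathbf x^{(t)}$ lies on $\gamma[q_J,\dots,q_i]$ for some $i\le j$. By Lemma 5 and the triangle inequality,

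$$e^{(t)}\le20\sum_{i\le j}\frac{\delta_{I_i}}{w_i}+O\Big(\frac{(J+1)^2}{T^2}\Big).$$

The last term sums to $O(1)$ over all rounds. To the others we apply

$$\frac{20\,\delta_{I_i}}{w_i}\le\frac{c_0w_iw_j}{\eta}\,\delta_{I_i}^2+\frac{100\,\eta}{c_0w_i^3w_j}.$$

A block of level $i\le j$ contains at most $N$ rounds that are $j$-ambiguous, and $\sum_jw_j=1$. Therefore

$$\sum_te^{(t)}\le\frac{Nc_0}\eta\sum_{i<J}w_i\sum_{I\text{ of level }i}\delta_I^2+O\Big(\eta T\sum_{j\ge0}\frac{(j+1)^9}{2^j}\Big)+O(1).\tag{4}$$

By (1), the regret is at most $\sum_te^{(t)}$ plus $N$ times the left side of Lemma 6. The negative term of that lemma cancels the first term of (4). What remains is $O(N\ln N/\eta+\eta T)=O(\sqrt{TN\log N})$. $\square$

**Corollary 7.** *Suppose that each player has at most $N$ deviations and uses this algorithm. Then the empirical distribution of play is an $O(\sqrt{N\log N/T})$-approximate $\Phi$-equilibrium, and the whole sequence of moves depends continuously on the utilities.*

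*Proof.* The expected gain of a deviation under the empirical distribution is at most the player's regret divided by $T$. Continuity follows by induction on the round. $\square$

## 4 Computational Equivalence for Continuous Algorithms

We now ask what can be achieved efficiently. The following is our main result.

**Theorem 8.**

1. *A family of instances has an FPTAS for fixed points if and only if it has an efficient continuous no $\Phi$-regret algorithm. In that case it has one with regret $O((N\log N)^{1/3}T^{2/3})$.*
2. *There is a family with $K=[0,1]^2$ and $N=2$ which has an FPTAS, but has no efficient continuous algorithm with regret $\mathrm{poly}(L)\,T^{2/3-c}$, for any $c>0$, unless $\mathrm{PSPACE}=\Sigma_2^p$.*³
3. *If $\mathrm P=\mathrm{PSPACE}$, the bound of Theorem 3 is attained efficiently on all cubes $K=[0,1]^n$ with the maximum norm.*

An efficient no regret algorithm gives an FPTAS by Lemma 5 of [10]. Since the deviations are $2^L$-Lipschitz, that reduction needs only polynomially many bits of each decision. The other direction of part 1 uses just one time scale.

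**Lemma 9.** *An FPTAS for fixed points gives an efficient continuous algorithm with regret $O((N\log N)^{1/3}T^{2/3})$.*

*Proof.* Assume $T\ge N$, as otherwise the bound is trivial. Divide the rounds into blocks of length $B=\lceil(N^2T/\log N)^{1/3}\rceil$. Update the weights $\alpha$ once per block, by running EG on the average gains. Let $X(q)$ be the output of the FPTAS for weights $q$ and accuracy $1/T$. Play

$$\mathbf x^{(t)}=\lambda_t(\alpha)\,X(Q_t(\alpha))+(1-\lambda_t(\alpha))\,\mathbf x_0.$$

In all but $N$ rounds of each block, $e_\alpha(\mathbf x^{(t)})\le3/T$. By (1), the regret is $O(\sqrt{TB\log N}+NT/B+1)$, which is the stated bound.

By the second part of Lemma 4, $\mathbf x^{(t)}$ is a $4NT^3$-Lipschitz function of $\alpha$, whatever $X$ is. It can be evaluated exactly at rational $\alpha$. The gains are $(2^L+1)$-Lipschitz in $\mathbf x^{(t)}$, and the EG weights are $O(T)$-Lipschitz in the gains. Numerical errors therefore grow by a factor of at most $2^L\mathrm{poly}(N,T)$ per round, and $\mathrm{poly}(L,T,p)$ bits of working precision suffice. $\square$

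For part 2, take $K=[0,1]^2$ with the maximum norm. (Passing to the Euclidean norm changes only constants.) Let $F:K\to[-1,1]$ be continuous, with $F(y,z)=1$ for $z\le\frac14$ and $F(y,z)=-1$ for $z\ge\frac34$. The two deviations are

$$\phi_c(y,z)=\big(c,\ z+F(y,z)/4\big),\qquad c=0,1.\tag{5}$$

To find a fixed point of a convex combination, set $y$ to the weight of $\phi_1$ and bisect on $z$.

The next lemma is the counterpart of Lemma 5 of [10], which extracts a fixed point from a no regret algorithm. From a continuous algorithm with regret well below $T^{2/3}$, we extract a whole path. We use only the linear payoffs $\mu_ty+\nu_tz$ with $|\mu_t|+|\nu_t|\le1$, and write $\mathbf x^{(t)}=(y_t,z_t)$.

**Lemma 10.** *Let $B=\lfloor T^{1/3}\rfloor$, and suppose that a continuous algorithm for (5) always has regret less than $B^2/64$. Then there are a round $t$ and a line segment of payoff sequences along which $|F(\mathbf x^{(t)})|\le\frac12$, and at whose two ends the values of $y_t$ differ by at least $1/(64B)$.*

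*Proof.* Suppose there is no such segment. Let $R_0,R_1$ be the cumulative gains of the two deviations, and put

$$D=R_1-R_0=\sum_t\mu_t,\qquad W=\frac{R_0+R_1}2+\frac{D^2}{8B^2}.$$

Consider the next $B$ rounds after any history, and let $\bar y=\frac12+D/(4B^2)$ at their start. Over these rounds $W$ increases by

$$\sum_t\mu_t(\bar y-y_t)+\frac14\sum_t\nu_tF(\mathbf x^{(t)})+\frac{(\sum_t\mu_t)^2}{8B^2}.\tag{6}$$

We choose payoffs that make (6) at least $1/64$.

Let $y_t^0$ be the decisions the algorithm would make if all $B$ payoffs were zero. Choose a sign $s$ such that $s(\bar y-y_t^0)\ge0$ in at least half of the rounds. Set $\chi_t=s$ in those rounds, and $\chi_t=0$ in the others. For $u\in[0,1]$, consider the payoffs $(\mu_t,\nu_t)=(u\chi_t,0)$.

Let $u^*$ be the least $u$ at which some round of the block has $|F(\mathbf x^{(t)})|\ge\frac12$, or $u^*=1$ if there is no such $u$. The minimum exists by continuity. If $u^*>0$, then every round has $|F|\le\frac12$ throughout $[0,u^*]$. So, by our supposition, at $u^*$ every round satisfies $|y_t-y_t^0|<1/(64B)$. This also holds trivially if $u^*=0$. Hence

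$$u^*\chi_t(\bar y-y_t)\ge-\frac1{64B}.$$

If no round reaches $|F|\ge\frac12$, use the payoffs with $u=1$. The last term of (6) is then at least $1/32$. Otherwise, let $t^*$ be a round that reaches it at $u^*$. Use the payoffs with $u=u^*$ before $t^*$, the payoff $(0,\mathrm{sign}\,F(\mathbf x^{(t^*)}))$ at $t^*$, and zero in the rest of the block. The middle term of (6) is then at least $1/8$. In both cases the first term is at least $-1/64$ and the remaining term is nonnegative.

Repeat this for $B^2$ blocks, stopping early if $|D|\ge B^2$ at the end of a block. Use zero payoffs afterwards. At the end $|D|\le2B^2$, so

$$\max(R_0,R_1)=W+\frac{|D|}2-\frac{D^2}{8B^2}\ge W+\frac{|D|}4\ge\frac{B^2}{64},$$

a contradiction. $\square$

We now choose $F$ so that such a path reveals the value of a quantified Boolean formula

$$\psi=\exists u_1\forall v_1\cdots\exists u_k\forall v_k\ \psi_0(u,v).$$

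Let $P=2^{k+1}$. The *box* of $\psi$ is a $(P-1)\times(P-1)$ array of red and blue points. If $k=0$, it is one point, which is red exactly when $\psi$ is true. Otherwise its middle row is blue, and the rest of its middle column is red. The four remaining squares are the boxes of the formulas obtained by fixing $u_1$ (lower or upper) and $v_1$ (left or right).

By induction, if $\psi$ is true, a red lattice path crosses the box from left to right: for a winning $u_1$, the two red crossings are joined by the middle column. If $\psi$ is false, a blue lattice path crosses it from bottom to top: each half contains a blue crossing, and the middle row joins the two.

Color the points $(a,b)\in\mathbb Z^2$, with period $P$ in $a$, as follows:

- The box occupies $0<a,b<P$.
- A point is red if $b<0$, or if $P$ divides $a$ and $b<P$.
- All other points are blue.

Give red the value $1$ and blue the value $-1$, and interpolate bilinearly. Let $F(y,z)$ be the value at $(a,b)=(P^2y,\ 4P(z-\frac12))$. Then $F$ meets the conditions for (5), is $6P^2$-Lipschitz, and can be evaluated in polynomial time. Bisection finds $\varepsilon$-approximate fixed points in time polynomial in the input length and $\log(1/\varepsilon)$.

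**Lemma 11.** *Let $\gamma$ be a path in $K$ whose endpoints differ in $y$ by at least $2/P$. If $\psi$ is true and $|F|<1$ on $\gamma$, then $z\ge\frac12$ on $\gamma$. If $\psi$ is false and $|F|\le\frac12$ on $\gamma$, then $z\le\frac12-\frac1{16P}$ somewhere on $\gamma$.*

*Proof.* We work in the coordinates $(a,b)$, in which $\gamma$ has width at least $2P$.

Suppose $\psi$ is true. A point with $b<0$ and $|F|<1$ has $b>-1$, and lies strictly between two consecutive columns whose indices are multiples of $P$. It is enclosed by the polygon formed by these columns, the row $b=-1$, and the red crossing of the box between them. This polygon has width $P$, and $F=1$ on it. So the point is not on $\gamma$.

Suppose $\psi$ is false. Some part of $\gamma$ crosses a full period from side to side. Extend the blue crossing of that period's box vertically, up and down, to the boundary of $K$. The path $\gamma$ meets the resulting curve. On this curve $F=-1$ for $b\ge0$, and $F=-1-2b$ for $-1\le b\le0$. So they meet at a point with $b\le-\frac14$. $\square$

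*Proof of Theorem 8, part 2.* Suppose an efficient continuous algorithm has regret $\mathrm{poly}(L)\,T^{2/3-c}$ on this family. We show that falsity of $\psi$, a PSPACE-complete problem, is in $\Sigma_2^p$. Pad $\psi$ with dummy variables so that $L=\mathrm{poly}(k)$. Choose $T=\mathrm{poly}(k)$ so large that the regret is below $B^2/64$. For all large $k$ we have $1/(64B)\ge4/P$.

A certificate consists of a round $t$, two linear payoff sequences, and a parameter $u_0\in[0,1]$, all with polynomially many bits. It defines the path $\gamma(u)$ traced by $\mathbf x^{(t)}$ along the segment between the two sequences.

Let $\xi=1/(100P^2)$. By the polynomial modulus of continuity, there is a grid of parameters with polynomially many bits such that $\gamma$ varies by at most $\xi$ between neighbors. Computing $\gamma$ to accuracy $\xi$, the verifier checks that:

- $|F|\le\frac34$ at every grid parameter;
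- the endpoints differ in $y$ by at least $3/P$;
- $z\le\frac12-\frac1{32P}$ at $u_0$.

This takes one universal quantifier.

If the checks pass, then $|F|\le\frac34+12P^2\xi<1$ on all of $\gamma$, its endpoints differ in $y$ by at least $2/P$, and it visits $z<\frac12$. By Lemma 11, $\psi$ is false.

Conversely, let $\psi$ be false. Lemmas 10 and 11 give a segment whose path has $|F|\le\frac12$, has endpoints differing in $y$ by at least $4/P$, and visits $z\le\frac12-\frac1{16P}$. Rounding the two payoff sequences toward zero, to polynomially many bits, moves the path by at most $\xi$. With a suitable grid parameter $u_0$, all checks pass. $\square$

The same proof applies to an algorithm with an oracle in the polynomial hierarchy, and then gives $\mathrm{PSPACE}=\mathrm{PH}$. So, barring this collapse, even an oracle for all PPAD problems does not improve the exponent $2/3$.

*Proof of Theorem 8, part 3.* We implement Lemma 5 in polynomial space. Take a Freudenthal triangulation of the cube with exponentially small mesh. Replace each $\phi_i$ by a map within $1/T$ of it which is affine and rational on each simplex, and takes values in the interior of the cube. This changes the regret by at most 1. End each chain (2) at the first $k$ with $h_k\le1/T$, and use a rational point of its last set as the endpoint. This adds $O(1/T)$ to each error.

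For rational $\beta$, the set $U(\beta,h)$ meets each simplex in a convex set. Its components are therefore those of a graph on the simplices it meets, two being adjacent when their common face meets $U(\beta,h)$. Adjacency is tested by linear programming. So connectivity, and any specified vertex of the lexicographically first shortest path, can be computed in polynomial space.

The index of a component is the sum of $\mathrm{sign}\det(\mathrm{Id}-D\phi_\beta)$ over those of its simplices that contain a solution of $\phi_\beta(\mathbf x)-\mathbf x=(\epsilon,\epsilon^2,\dots,\epsilon^n)$, for infinitesimal $\epsilon>0$. This sum is also computable in polynomial space. We can thus make every choice in Lemma 5 by taking the first valid option. We take each path to be polygonal, through rational points of successive common faces, and give its pieces equal time. The paths are then $2^{\mathrm{poly}(L,T)}$-Lipschitz and can be evaluated in polynomial space.

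Finally, $\Gamma(d)$ is $2^{\mathrm{poly}(L,T)}$-Lipschitz in the tuple $(\alpha_{I_j})_j$. Indeed, $d$ is $\mathrm{poly}(N,T)$-Lipschitz. If $j$ is the highest level at which two tuples are rounded differently, then their curves agree on $[0,J-j]$. By Lemma 4, both values of $d$ exceed $J-j$ by at most $\mathrm{poly}(N,T)$ times the distance between the tuples. Polynomial working precision therefore suffices, as in Lemma 9, and if $\mathrm P=\mathrm{PSPACE}$ each round takes polynomial time. $\square$

## Footnotes

¹ Restarting at the powers of two preserves continuity, and removes the need to know $T$ at the cost of a constant factor.

² The dependence on $N$ is worse than the $\sqrt{\log N}$ of [10]. We do not know whether continuity forces a polynomial dependence on $N$.

³ As in the usual hardness results for fixed points in the plane, the deviations in this family have exponentially large Lipschitz constants.
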